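\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem-nonumber}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\def\G{\mathcal{G}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\conv{\operatorname{conv}}
\def\cconv{\overline{\operatorname{conv}}}
\def\cone{\operatorname{cone}}
\def\rec{\operatorname{rec}}
\def\inte{\operatorname{int}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\exampleqed}{\hfill $\diamond$}

\title{The exact range of Geoffrion's theorem, and an integer Slater condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

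\begin{document}

\begin{abstract}
Geoffrion's theorem says that the best Lagrangian bound of an integer program is obtained by convexifying the set $X$ of integer points that satisfy the unrelaxed constraints. It is classical when $X$ is finite or given by rational linear constraints. Dey, Meunier, and Mor\'an proved a version for the closed convex hull of $X$, assuming that this hull is locally polyhedral and that the optimum is attained. We characterize all sets $X\subseteq\Z^n$ for which Geoffrion's theorem holds. We deduce that it holds for arbitrary convex constraints, with neither of these two assumptions, whenever some feasible integer point is interior to each constraint that is not given by a rational convex polynomial. For the integer points of a real polyhedron without lines, the theorem holds exactly when their convex hull is closed. For the integer points of any real polyhedron, we also prove the converse of the theorem of Dey, Meunier, and Mor\'an.
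\end{abstract}

\keywords{Lagrangian relaxation; Geoffrion's theorem; Convex integer programming; Integer hull}

\maketitle

\section{Introduction}

\subsection{Lagrangian relaxation and Geoffrion's theorem}
Lagrangian relaxation, which goes back to Held and Karp~\cite{HK}, bounds the value of an integer program by moving some of its constraints into the objective. Let $X\subseteq\Z^n$, $A\in\R^{m\times n}$, $b\in\R^m$, and $c\in\R^n$. The program
\begin{equation}\label{eq:master}
\begin{array}{rl}
\text{minimize} & c\cdot x\\
\text{s.t.} & Ax\geq b\\
& x\in X
\end{array}
\end{equation}
has the dual function $\G(\lambda)\coloneqq\inf\{c\cdot x+\lambda\cdot(b-Ax)\colon x\in X\}$, and its best Lagrangian bound is $v^L\coloneqq\sup\{\G(\lambda)\colon\lambda\in\R^m_+\}$. This bound is compared with
\begin{align}
v^\star&\coloneqq\inf\{c\cdot x\colon Ax\geq b,\ x\in\conv(X)\}\,,\label{eq:conv}\\
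\bar v^\star&\coloneqq\inf\{c\cdot x\colon Ax\geq b,\ x\in\cconv(X)\}\,,\label{eq:closed}
\end{align}
where $\cconv(X)$ is the closed convex hull of $X$. Replacing $X$ by $\cconv(X)$ does not change $\G$, so $v^L\leq\bar v^\star\leq v^\star$ in all cases.

\begin{theorem-nonumber}[Geoffrion~\cite{Geo}]
Let $X$ be a finite set, or the set of integer points of a rational polyhedron. Then $v^L=\bar v^\star=v^\star$ whenever~\eqref{eq:master} is feasible.
\end{theorem-nonumber}

Guignard~\cite{Gui} warned that rationality matters here. Dey, Meunier, and Mor\'an~\cite{DMM} showed that each of the two equalities can fail for an irrational polyhedron, and they proved the following extension. A convex set is \emph{locally polyhedral} if it meets every box in a polytope.

\begin{theorem-nonumber}[{Dey, Meunier, and Mor\'an~\cite[Theorem~1.2]{DMM}}]
If $\cconv(X)$ is locally polyhedral and the infimum in~\eqref{eq:closed} is attained, then $v^L=\bar v^\star$.
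\end{theorem-nonumber}

They also treated the case $n\leq2$, and the case of a single rational row when $c$ is bounded below on $X$. They asked whether attainment can be dropped, whether several rational rows can be allowed, and what other sufficient conditions exist. Pelleriti, Plato, Zimmer, and Pokutta~\cite[Section~3.3]{PPZP} answered the first two questions in the negative. We address the third. Our contributions are the following.
\begin{itemize}
\item A necessary and sufficient condition for Geoffrion's theorem, valid for every $X\subseteq\Z^n$.
\item A sufficient condition that is read on the convex constraints defining $X$. It requires no knowledge of $\conv(X)$, no optimal solution, and no assumption on the number or the rationality of the relaxed rows.
\item For real polyhedra, an explicit form of the characterization, and the converse of the theorem of Dey, Meunier, and Mor\'an.
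\end{itemize}

\subsection{Two examples showing what can be expected}\label{subsec:ex}
The first example suggests that failures are caused by integer points lying exactly on an irrational part of the boundary.

\begin{example}\label{ex:plane}
Let $X_\beta\coloneqq\{(x,y)\in\Z^2_+\colon y\leq\sqrt2x+\beta\}$. Minimizing $-x$ over $X_0$ subject to the relaxed row $y\geq\sqrt2x$ gives $v^L=-\infty$ and $v^\star=0$~\cite[Example~1.1]{DMM}. The only feasible solution is the origin, where the irrational constraint of $X_0$ is tight. If $\beta\notin\Z+\sqrt2\Z$, this constraint is tight at no integer point. Corollary~\ref{cor:main} below then gives $v^L=v^\star$ for every feasible program over $X_\beta$. \exampleqed
\end{example}

The second example combines, in a single polyhedron, the two kinds of failure found in~\cite{PPZP}. The closed hull is locally polyhedral, the two relaxed rows are rational, and the objective is bounded below on $X$. Nevertheless $v^L<\bar v^\star$.

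\begin{example}\label{ex:seven}
Fix a transcendental real number $\tau$. For $s\in\R$ and $\xi=(y_1,y_2,y_3,z_1,z_2)\in\R^5$, set
\[
w_1\coloneqq y_1-\sqrt2y_3-\tfrac12\,,\qquad w_2\coloneqq y_2-\sqrt3y_3-\tfrac12\,,\qquad w_3\coloneqq z_2-\sqrt2z_1\,.
\]
The functions
\[
\begin{array}{lll}
f_0\coloneqq s\,, & f_1\coloneqq s+w_1\,, & f_2\coloneqq w_3-w_1\,,\\[.5ex]
f_3\coloneqq w_2-z_1\,,\quad & f_4\coloneqq w_2+z_1\,,\quad & f_5\coloneqq y_3-\tau(w_2+w_3)
\end{array}
\]
are affine coordinates on $\R^6$. None of $w_1,f_2,\dots,f_5$ vanishes when $\xi\in\Z^5$, because $1,\sqrt2,\sqrt3$ are rationally independent and $\tau$ is transcendental. Let
\[
M\coloneqq\{(s,\xi)\in\R\times\Z^5\colon f_0,\dots,f_5\geq0\}\,,\qquad \psi(u_1,u_2,\xi)\coloneqq(\sqrt2u_1-u_2,\xi)\,.
\]
Then $X\coloneqq\Z^7\cap\psi^{-1}(M)$ is the set of integer points of a polyhedron. With $s=\sqrt2u_1-u_2$, consider
\[
\begin{array}{rl}
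\text{minimize} & s+w_2+w_3\\
\text{s.t.} & -u_1\geq0,\ u_2\geq0\\
& (u_1,u_2,\xi)\in X\,.
\end{array}
\]
(The constant term of the objective shifts all values equally.) To get a feasible solution, take $u_1=u_2=z_1=0$, $z_2=1$, $y_3$ large, and $w_1,w_2\in(0,1)$. The objective equals $f_1+f_2+(f_3+f_4)/2$, so it is nonnegative on $M$.

The set $X$ is stable under adding integer vectors $(u_1,u_2,0)$ with $\sqrt2u_1\geq u_2$. Hence $\cconv(X)$ is invariant under translations by $\ker\psi$. Since $\psi(X)$ is dense in $M$, we get $\cconv(X)=\psi^{-1}(\cconv(M))$.

For $\varepsilon>0$, Kronecker's theorem gives $\xi\in\Z^5$ with $z_1=z_2=0$, $-\varepsilon<w_1<0<w_2<\varepsilon$, and $y_3$ large. Then $(-w_1,\xi)\in M$, so $(0,w_1,\xi)\in\cconv(X)$ and $\G(\lambda)\leq(2+\lambda_2)\varepsilon$. As $\G(0)\geq0$, we have $v^L=0$.

Every feasible point of~\eqref{eq:closed} is mapped by $\psi$ to the face $s=0$ of $\cconv(M)$. This face contains no line and the objective is bounded below on it. It is therefore enough to bound the objective at its extreme points, which lie in $M$ (see (E) in Section~\ref{sec:prelim}). At such a point, $w_3\geq w_1>0$ and $w_2\geq|z_1|$. Thus $w_2\geq1$ if $z_1\neq0$, and $w_3=z_2\geq1$ if $z_1=0$. Hence $\bar v^\star\geq1$.

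We prove in Section~\ref{sec:example} that $\cconv(X)$ is locally polyhedral. \exampleqed
\end{example}

\subsection{Necessary and sufficient conditions for Geoffrion's theorem to hold}
Call $x_0\in\conv(X)$ a \emph{Geoffrion point} of $X$ if $v^L=\bar v^\star=v^\star$ for every $m$ and all real data $(A,b,c)$ with $Ax_0\geq b$. The conclusion of Geoffrion's theorem holds for all feasible programs over $X$ exactly when every point of $X$ is a Geoffrion point. Points in the relative interior of $\conv(X)$ are Geoffrion points by Slater's theorem~\cite[Proposition~1.1]{DMM}. Our first result determines all the others.

We identify a vector $c$ with the function $x\mapsto c\cdot x$. A convex set is \emph{polyhedral at} one of its points if it agrees with a polyhedron in a neighborhood of that point.

\begin{theorem}\label{thm:char}
Let $X\subseteq\Z^n$ and $x_0\in\conv(X)$. The following are equivalent.
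\begin{enumerate}[label=\textup{(\alph*)}]
\item The point $x_0$ is a Geoffrion point.
\item For every linear map $\pi\colon\R^n\to\R^2$, every half-line that starts at $\pi(x_0)$ and lies in $\cconv(\pi(X))$ also lies in $\conv(\pi(X))$.
\item Whenever $a\cdot x\geq a\cdot x_0$ on $X$ and $c$ is bounded below on $\{x\in X\colon a\cdot x=a\cdot x_0\}$, there is $t\geq0$ such that $c+ta$ is bounded below on $X$.
\item For all $(A,b,c)$ with $Ax_0\geq b$, there is $\lambda\in\R^m_+$ with $\G(\lambda)=v^\star$.
\end{enumerate}
If these conditions hold, then $\conv(X)$ is polyhedral at $x_0$.
\end{theorem}

Condition (c) only excludes infinite gaps for one supporting row. For sets of integer points, this excludes all gaps for any number of rows, and polyhedrality at $x_0$ comes out as a consequence.

Our main result verifies (c) from a description of $X$. A linear subspace is \emph{rational} if it is spanned by integer vectors.

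\begin{theorem}\label{thm:main}
Let $X=\Z^n\cap S_1\cap\dots\cap S_k$, where $S_1,\dots,S_k\subseteq\R^n$ are convex, and let $x_0\in X$. Let $W_i$ be the largest rational subspace with $S_i+W_i=S_i$. Suppose that, for each $i$, every half-line starting at $x_0$ and contained in the boundary of $S_i$ has its direction in $W_i$. Then $x_0$ is a Geoffrion point.
\end{theorem}

The sets $S_i$ need not be closed, and boundaries and interiors are taken in $\R^n$.

\begin{corollary}\label{cor:main}
Let $X=\Z^n\cap S_1\cap\dots\cap S_k$ and let $x_0$ be a feasible solution of~\eqref{eq:master}. Suppose that each $S_i$ is of one of the following types:
\begin{enumerate}[label=\textup{(\roman*)}]
\item a convex set with $x_0$ in its interior;
\item a bounded convex set, or a strictly convex set;
\item $\{x\colon f(x)\leq\beta\}$, where $f$ is a convex polynomial with rational coefficients and $\beta\in\R$.
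\end{enumerate}
Then $v^L=\bar v^\star=v^\star$, and the supremum defining $v^L$ is attained.
\end{corollary}

Geoffrion's theorem is the special case of bounded sets and of polynomials of degree one. (A finite set $X$ can be replaced by $\conv(X)\cap\Z^n$.) The corollary extends it to the integer points of every open convex set and of every system of rational convex polynomial inequalities. It also covers every real polyhedron $\{x\colon d_i\cdot x\geq e_i,\ i=1,\dots,k\}$ in which, for each non-rational $d_i$, the number $e_i$ avoids the countable set $d_i\cdot\Z^n$.

Type (i) is an integer Slater condition. Unlike Slater's condition for~\eqref{eq:conv}, it allows $x_0$ to be a vertex of $\conv(X)$. Conditions of this kind were used for subadditive duality by Mor\'an, Dey, and Vielma~\cite{MDV} and by Kocuk and Mor\'an~\cite{KM}. They show that a linear function bounded below on the integer points is then bounded below on the continuous relaxation. We borrow from this line of work the use of lattice-free convex sets. The additional difficulty in (c) is that $c$ is controlled only on the integer points of a hyperplane, which may be irrational.

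We now turn to polyhedra. Let $P=\{x\in\R^n\colon d_i\cdot x\geq e_i,\ i=1,\dots,k\}$ have real data, and suppose that $X=P\cap\Z^n$ is non-empty. Write $I(x)$ for the set of rows tight at $x$. For a set $I$ of rows, let $L_I$ be the span of the integer vectors orthogonal to all $d_i$ with $i\in I$. Set
\[
C\coloneqq\sum_{I\in\{I(x)\colon x\in X\}}\bigl(\rec(P)\cap L_I\bigr)\,,
\]
where $\rec$ denotes the recession cone. Thus $C=\rec(P)$ if some integer point satisfies all rows strictly. Call row $i$ \emph{tame} if $C\cap d_i^\perp\subseteq L_{\{i\}}$. Rows with rational $d_i$ are tame.

\begin{theorem}\label{thm:poly}
Let $X=P\cap\Z^n$ be as above.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A point $x_0\in X$ is a Geoffrion point if and only if every row tight at $x_0$ is tame.
\item If $\conv(X)$ is closed, then all its points are Geoffrion points.
\item If $P$ contains no line and all points of $X$ are Geoffrion points, then $\conv(X)$ is closed.
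\end{enumerate}
\end{theorem}

So, for real linear constraints in nonnegative integer variables, \emph{Geoffrion's theorem holds if and only if $\conv(X)$ is closed}. Closedness of integer hulls was studied by Moussafir~\cite{Mou} and characterized by Dey and Mor\'an~\cite{DM}. The link between closedness and half-lines starting at integer points, which we use in the proof, is from~\cite{DM}.

The preceding results concern the full conclusion $v^L=v^\star$. The theorem of Dey, Meunier, and Mor\'an also applies to some programs with $v^L=\bar v^\star<v^\star$. Our last result turns it into an equivalence for polyhedra.

\begin{theorem}\label{thm:converse}
Let $X=P\cap\Z^n$ be as above. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set $\cconv(X)$ is locally polyhedral.
\item $v^L=\bar v^\star$ whenever the infimum in~\eqref{eq:closed} is attained.
\item $v^L=\bar v^\star$ whenever $m=1$ and the infimum in~\eqref{eq:closed} is attained.
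\end{enumerate}
\end{theorem}

By Example~\ref{ex:seven}, attainment cannot be weakened to feasibility in (b).

\section{Proofs}

\subsection{Preliminary results}\label{sec:prelim}
Let $U(r)$ be the smallest rational subspace containing the vector $r$. We use four classical facts.

\begin{itemize}
\item[(K)] \emph{Kronecker's theorem}~\cite[Chapter~III]{Cas}. Let $r\in\R^n$, $u\in U(r)$, and $\varepsilon>0$. There are arbitrarily large $t$ for which some $g\in\Z^n\cap U(r)$ satisfies $\|g-tr-u\|<\varepsilon$.
\item[(F)] \emph{Flatness}~\cite{Lov,BCCZ}. Let $U\neq\{0\}$ be a rational subspace, and let $Z\subseteq U$ be convex with non-empty interior in $U$. If $Z$ has no integer point, then $Z$ lies in the sum of a polytope and a proper rational subspace of $U$. In particular, some $h\in\Z^n\setminus U^\perp$ is bounded on $Z$.
\item[(S)] \emph{Slater's theorem}~\cite[Theorem~28.2]{Roc}. Let $F$ be a convex set whose relative interior meets $\{x\colon Ax\geq b\}$. If $c\cdot x\geq\gamma$ for all $x\in F$ with $Ax\geq b$, then there is $\lambda\geq0$ such that $c\cdot x+\lambda\cdot(b-Ax)\geq\gamma$ on $F$.
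\item[(E)] \emph{Extreme points}. If $Y$ is closed, the extreme points of $\cconv(Y)$ belong to $Y$~\cite[Theorem~3.5]{Klee57}. A closed convex set without lines is the sum of the convex hull of its extreme points and of its recession cone~\cite[Theorem~18.5]{Roc}.
\end{itemize}

Let $D$ be convex and $x_0\in D$. If the cone $\cone(D-x_0)=\R_+(D-x_0)$ is polyhedral, then it has finitely many generators in $D-x_0$, so $D$ agrees with $x_0+\cone(D-x_0)$ near $x_0$. A compact convex set that is polyhedral at each of its points is a polytope, since its extreme points cannot accumulate. Hence a closed convex set that is polyhedral at each of its points is locally polyhedral.

Say that $D$ has the \emph{lifting property} at $x_0$ if the following holds. Whenever $a\cdot(x-x_0)\geq0$ on $D$ and $c\cdot x\geq\gamma$ on $\{x\in D\colon a\cdot(x-x_0)=0\}$, there is $t\geq0$ such that
\[
c\cdot x+t\,a\cdot(x-x_0)\geq\gamma\quad\text{for all }x\in D\,.
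\]
The \emph{weak lifting property} requires this only for $\gamma=c\cdot x_0$. The next lemma is a variant of classical characterizations of polyhedral cones through closedness~\cite{Mir,Klee59,WE}. We give a proof, since $D$ is not assumed to be closed.

\begin{lemma}\label{lem:cone}
If $D$ has the weak lifting property at $x_0$, then $T\coloneqq\cone(D-x_0)$ is polyhedral.
\end{lemma}

\begin{proof}
Let $N\coloneqq T^*=\{a\colon a\geq0\text{ on }T\}$. The hypothesis gives $(T\cap a^\perp)^*\subseteq N+\R a$ for $a\in N$. The reverse inclusion is clear, so
\begin{equation}\label{eq:dualface}
(T\cap a^\perp)^*=N+\R a\quad\text{for all }a\in N\,.
\end{equation}
In particular, $N+\R a$ is closed for every $a\in N$.

We claim that every closed convex cone $N$ with this last property is polyhedral. We use induction on the codimension of its lineality space $L$, the case $N=L$ being trivial. Let $a\in N\setminus L$. The closed cone $N+\R a$ has a larger lineality space. It inherits the property, because for $a'\in N$ and $\theta\in\R$,
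\[
(N+\R a)+\R(a'+\theta a)=N+\R a+\R a'=N+\R(a+a')\,.
\]
Hence $\cone(N-a)=N+\R a$ is polyhedral, and $N$ is polyhedral at $a$. A compact base of the pointed cone $N\cap L^\perp$ is thus polyhedral at each of its points, so it is a polytope. This proves the claim.

Consequently $\overline T=N^*$ is polyhedral. Each of its faces has the form $\overline T\cap a^\perp=(N+\R a)^*$ with $a\in N$. By~\eqref{eq:dualface}, this face is the closure of the convex set $T\cap a^\perp$. So $T$ contains the relative interior of every face of $\overline T$, that is, $T=\overline T$.
\end{proof}

The second lemma is one step of facial reduction in the sense of~\cite{BW}.

\begin{lemma}\label{lem:mult}
Suppose that $D$ has the lifting property at $x_0$ and that $Ax_0\geq b$. If $c\cdot x\geq\gamma$ for all $x\in D$ with $Ax\geq b$, then there is $\lambda\geq0$ such that $c\cdot x+\lambda\cdot(b-Ax)\geq\gamma$ on $D$.
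\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cone}, we can write $T=\cone(D-x_0)=\{d\colon h_j\cdot d\geq0\text{ for all }j\}$ with finitely many vectors $h_j$. Let $A_i$, $i\in I$, be the rows of $Ax\geq b$ that are tight at $x_0$, and let $T'\coloneqq\{d\in T\colon A_i\cdot d\geq0,\ i\in I\}$. Let $J$ be the set of $j$ such that $h_j$ vanishes on $T'$. Choose $d_0\in T'$ with $h_j\cdot d_0>0$ for all $j\notin J$. By Farkas's lemma,
\[
-\sum_{j\in J}h_j=\sum_j\mu_jh_j+A^\top\nu
\]
for some $\mu,\nu\geq0$ with $\nu$ supported on $I$. Evaluating at $d_0$ shows that $\mu_j=0$ for $j\notin J$. Set $a\coloneqq\sum_{j\in J}(1+\mu_j)h_j=-A^\top\nu$. Then $a\geq0$ on $T$, and $a\cdot(x-x_0)=\nu\cdot(b-Ax)$ for all $x$.

Near $x_0$, the face $F\coloneqq\{x\in D\colon a\cdot(x-x_0)=0\}$ agrees with $x_0+\{d\in T\colon h_j\cdot d=0,\ j\in J\}$. For small $\varepsilon>0$, the point $x_0+\varepsilon d_0$ is therefore in the relative interior of $F$, and it satisfies $Ax\geq b$. By (S), there is $\lambda'\geq0$ with $c\cdot x+\lambda'\cdot(b-Ax)\geq\gamma$ on $F$. Lifting this inequality gives $t\geq0$ such that $\lambda\coloneqq\lambda'+t\nu$ is as required.
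\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(a)$\Rightarrow$(b). The argument works for a linear map $\pi$ into a space of any dimension. Let $R=\pi(x_0)+\R_+d$ be a half-line in $\cconv(\pi(X))$. Write the condition $\pi(x)\in R$ as a system $Ax\geq b$, and take the objective $-d\cdot\pi(x)$. The Lagrangian is an affine function of $\pi(x)$, so $\G(\lambda)\leq-d\cdot y$ for all $y\in R$ and $\lambda\geq0$. Thus $v^L=-\infty$, and (a) gives $v^\star=-\infty$. The convex set $\conv(\pi(X))$ then contains $\pi(x_0)$ and points arbitrarily far along $R$, so it contains $R$.

(b)$\Rightarrow$(c). Let $a,c$ be as in (c), and let $\pi(x)\coloneqq(a\cdot x,c\cdot x)$. Set
\[
s(x)\coloneqq a\cdot(x-x_0)\,,\qquad X_0\coloneqq\{x\in X\colon s(x)=0\}\,.
\]
The face $s=0$ of $\conv(X)$ is $\conv(X_0)$, and $c$ is bounded below on it. So the half-line $\pi(x_0)+\R_+(0,-1)$ is not contained in $\conv(\pi(X))$. By (b), some point of it can be strictly separated from $\cconv(\pi(X))$. The separating inequality holds at $\pi(x_0)$, so it can be written $ty_1+y_2\geq\gamma$. Thus $c+ta$ is bounded below on $X$. As $a$ is bounded below on $X$, we may increase $t$ to make it nonnegative.

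(c)$\Rightarrow$(d). We show that $\conv(X)$ has the lifting property at $x_0$. Let $a\cdot(x-x_0)\geq0$ on $X$, and define $s$ and $X_0$ as above. The span $V$ of $X_0-X_0$ is rational, so $V^\perp$ has a basis $h_1,\dots,h_q$ of integer vectors. Both $h_j$ and $-h_j$ are constant on $X_0$. Applying (c) to them shows that $h_j$ is bounded on $\{x\in X\colon s(x)\leq1\}$. Being integer-valued, it takes finitely many values on this set. Since $a\in V^\perp$, the same is true of $s$. Hence there is $\delta>0$ with $s\geq\delta$ on $X\setminus X_0$.

We can now use a large multiplier, as is done for a rational row in~\cite[Theorem~1.4]{DMM}. Let $c\cdot x\geq\gamma$ on $X_0$. By (c), there are $t,\kappa\geq0$ with $c\cdot x+ts(x)\geq\gamma-\kappa$ on $X$. Then $c\cdot x+(t+\kappa/\delta)s(x)\geq\gamma$ holds on $X_0$ and on $X\setminus X_0$, hence on $\conv(X)$. This is the lifting property. Lemma~\ref{lem:mult} gives (d) when $v^\star$ is finite, and any $\lambda$ works when $v^\star=-\infty$. Lemma~\ref{lem:cone} gives the last assertion of the theorem.

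(d)$\Rightarrow$(a). This follows from $v^L\leq\bar v^\star\leq v^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After an integer translation, $x_0=0$. We verify condition (c) of Theorem~\ref{thm:char}. Let $a\geq0$ on $X$, and let $c$ be bounded below on $X\cap a^\perp$. Set
\[
S_0\coloneqq\{x\colon|a\cdot x|\leq1,\ c\cdot x\leq1\}\,,\qquad\Sigma\coloneqq S_0\cap S_1\cap\dots\cap S_k\,.
\]
It suffices to find $\kappa\geq0$ with $c\geq-\kappa$ on $\Sigma$. Indeed, if $x\in X$ and $c\cdot x\leq0$, then $x/\max(1,a\cdot x)\in\Sigma$. It follows that $c\cdot x\geq-\kappa(1+a\cdot x)$ for all $x\in X$, which is (c).

Let $U$ be the orthogonal complement of the span of the integer vectors that are bounded on $\Sigma$. This subspace is rational. The set $\Sigma$ lies within bounded distance of $U$, but not within bounded distance of any proper rational subspace of $U$.

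The set $\Sigma\cap U\cap a^\perp\cap\inte S_0$ contains $0$. Choose a point $p$ in it for which
\[
J\coloneqq\{i\in\{0,\dots,k\}\colon p\in\inte S_i\}
\]
is maximal under inclusion. Put $S'\coloneqq\bigcap_{i\in J}S_i$. Then $0\in J$ and $p\in\inte S'$.

\smallskip
\emph{Step 1: $U\subseteq W_i$ for every $i\notin J$.}
Suppose not. Then $W\coloneqq U\cap\bigcap_{i\notin J}W_i$ is a proper rational subspace of $U$. Let $\pi$ be the quotient map of $\R^n$ by $W\cap a^\perp$. The convex set $\pi(\Sigma)$ is unbounded, so its closure has a non-zero recession direction $\pi(r)$. The function $a$ and every integer vector bounded on $\Sigma$ factor through $\pi$ and are bounded on $\pi(\Sigma)$. They therefore vanish at $r$, which means that $r\in U\cap a^\perp$. As $\pi(r)\neq0$, we have $r\notin W$.

The vector $\pi(r)$ is also a recession direction of the closure of $\pi(S')$, whose interior is $\pi(\inte S')$. Hence $\pi(p+r)\in\pi(\inte S')$. After adding to $r$ a vector of $W\cap a^\perp$, we may assume that $p+r\in\inte S'$.

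Let $i\notin J$. The set $S_i$ is invariant under $\ker\pi$ and contains $\Sigma$, so its closure contains the half-line $\R_+r$. If $r\in W_i$, then $r\in S_i$. If $r\notin W_i$, then by hypothesis this half-line meets $\inte S_i$, and convexity gives $r\in\inte S_i$. The second case occurs for some $i_0\notin J$, because $r\in U\setminus W$.

Consider $p'\coloneqq(p+r)/2\in U\cap a^\perp$. As the midpoint of $0$ and $p+r$, it lies in $\inte S'$. As the midpoint of $p$ and $r$, it lies in $S_i$ for every $i\notin J$, and in $\inte S_{i_0}$. This contradicts the maximality of $J$.

\smallskip
By Step~1, $U\subseteq S_i$ for $i\notin J$. Thus $Z\coloneqq S'\cap U$ is contained in $\Sigma$, and $p$ is an interior point of $Z$ relative to $U$.

\smallskip
\emph{Step 2: a linear function that is unbounded below on $\Sigma$ is unbounded below on $Z$.}
For $x\in\Sigma$, let $x'$ be its orthogonal projection on $U$. The vectors $x'-x$ are bounded and $p\in\inte S'$. So there is $\theta\in(0,1)$, independent of $x$, such that $p+\frac{\theta}{1-\theta}(x'-x)\in S'$. The point
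\[
\theta x'+(1-\theta)p=\theta x+(1-\theta)\Bigl(p+\frac{\theta}{1-\theta}(x'-x)\Bigr)
\]
then lies in $U\cap S'=Z$. It differs from $\theta x$ by a bounded vector, and the claim follows.

\smallskip
\emph{Step 3: $c$ is bounded below on $\Sigma$.}
Suppose not. Then $U\neq\{0\}$. Every $h\in\Z^n\setminus U^\perp$ is unbounded on $\Sigma$, and hence on $Z$ by Step~2 applied to $h$ or $-h$. By (F), for all $q\in Z$ and $\theta\in(0,1)$, the set
\[
Z(q,\theta)\coloneqq(1-\theta)q+\theta Z\subseteq Z
\]
contains an integer point. This point belongs to $X$, since $Z\subseteq\Sigma$.

If $a$ did not vanish on $U$, there would be $q\in Z$ near $p$ with $a\cdot q<0$, because $a\cdot p=0$. As $a\leq1$ on $Z$, we would have $a<0$ on $Z(q,\theta)$ for small $\theta$. This contradicts $a\geq0$ on $X$. So $Z\subseteq a^\perp$.

As $c\leq1$ on $Z$, each set $Z(q,1/2)$ now contains a point $x\in X\cap a^\perp$ with $c\cdot x\leq(c\cdot q+1)/2$. By Step~2, $c\cdot q$ can be made arbitrarily negative. This contradicts the assumption that $c$ is bounded below on $X\cap a^\perp$.
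\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For types (i) and (ii), the boundary of $S_i$ contains no half-line starting at $x_0$. For type (iii), we use a well-known property of convex polynomials (compare~\cite{BK}). Suppose that $x_0+\R_+r$ lies in the boundary of $S_i$. Then the polynomial $f$ equals $\beta$ on this half-line, hence on the whole line. By convexity, $f$ is constant on every parallel line~\cite[Corollary~8.6.1]{Roc}, that is, $r\cdot\nabla f\equiv0$. This identity is a rational linear system in $r$. Its solutions form a rational subspace that leaves $S_i$ invariant, so $r\in W_i$. We conclude with Theorem~\ref{thm:main} and Theorem~\ref{thm:char}(d).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
We first identify the cone $C$ and restate condition (b) of Theorem~\ref{thm:char} in terms of it.

\begin{lemma}\label{lem:rec}
The recession cone of $\cconv(X)$ is $C$. A point $x_0\in\conv(X)$ is a Geoffrion point if and only if $x_0+C\subseteq\conv(X)$.
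\end{lemma}

\begin{proof}
Let $x\in X$ and $I=I(x)$. All points of $X$ whose set of tight rows is $I$ lie in the polyhedron $P\cap(x+L_I)$, whose recession cone is $\rec(P)\cap L_I$. There are finitely many sets $I$, so $C$ is polyhedral and $\cconv(X)\subseteq B+C$ for some polytope $B$.

Conversely, let $r\in\rec(P)\cap L_I$. By (K), there are integer vectors $g\in L_I$ arbitrarily close to $tr$, with $t$ arbitrarily large. The rows outside $I$ are slack at $x$, so $x+g\in X$ when $g$ is close enough to $tr$. Hence $r$ is a recession direction of $\cconv(X)$. This proves the first statement.

If $x_0$ is a Geoffrion point, the proof of (a)$\Rightarrow$(b) in Theorem~\ref{thm:char}, with $\pi$ the identity, gives $x_0+C\subseteq\conv(X)$. Conversely, for any linear map $\pi$, the set $\cconv(\pi(X))$ lies in the polyhedron $\pi(B)+\pi(C)$, so its recession cone lies in $\pi(C)$. Thus $x_0+C\subseteq\conv(X)$ implies condition (b).
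\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
(i) Let $x_0\in X$ be a Geoffrion point, let row $i$ be tight at $x_0$, and let $r\in C\cap d_i^\perp$. By Lemma~\ref{lem:rec}, $x_0+r$ is a convex combination of points of $X$, and row $i$ must be tight at each of them. Hence $r\in L_{\{i\}}$, and row $i$ is tame.

Conversely, suppose that the rows tight at $x_0$ are tame, and let $r\in C\setminus\{0\}$. We have $d_i\cdot r\geq0$ for all $i$. If row $i$ is tight at $x_0$ and $d_i\cdot r=0$, then $U(r)\subseteq L_{\{i\}}\subseteq d_i^\perp$. So there is $\varepsilon>0$ such that $x_0+tr+u\in P$ for all $t\geq1$ and all $u\in U(r)$ with $\|u\|<\varepsilon$.

In the space $U(r)\cap r^\perp$, take a full-dimensional simplex with $0$ in its interior and with vertices $u_j$ of norm less than $\varepsilon$. By (K), there are integer vectors $t_jr+u'_j$ with $t_j$ arbitrarily large and with $u'_j\in U(r)\cap r^\perp$ arbitrarily close to $u_j$. The points $x_0+t_jr+u'_j$ belong to $X$, and $0$ is a convex combination of the $u'_j$. Thus $\conv(X)$ contains $x_0+tr$ for arbitrarily large $t$, and so it contains $x_0+r$. We conclude with Lemma~\ref{lem:rec}.

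(ii) If $\conv(X)$ is closed, then $\conv(X)+C=\conv(X)$, and Lemma~\ref{lem:rec} applies.

(iii) Lemma~\ref{lem:rec} gives $X+C\subseteq\conv(X)$. By (E), $\cconv(X)\subseteq\conv(X)+C\subseteq\conv(X)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
We need to control the limit points of a linear image of $X=P\cap\Z^n$.

\begin{lemma}\label{lem:limit}
Let $\pi$ be a linear map, and let $(x_\ell)_{\ell\geq1}$ be a sequence in $X$ such that $\pi(x_\ell)$ converges. Then the closure of $\pi(X)$ contains a polyhedron that contains $\pi(x_\ell)$ for infinitely many $\ell$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $I(x_\ell)$ is a fixed set $I$ and, for each $j\notin I$, the sequence $d_j\cdot x_\ell$ either converges ($j\in J$) or tends to $+\infty$ ($j\in J'$). Let $\varphi(x)\coloneqq(\pi(x),(d_j\cdot x)_{j\in J})$. The vectors $x_\ell-x_1$ lie in $L_I$ and have bounded images under $\varphi$, so they stay within bounded distance of $L_I\cap\ker\varphi$. Taking $\ell$ large, we find $r\in L_I\cap\ker\varphi$ with $d_j\cdot r>0$ for all $j\in J'$.

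Let $\Gamma\coloneqq x_1+(\Z^n\cap L_I)$. The closure of $\varphi(\Gamma)$ is a translate of a closed subgroup of a Euclidean space, and such a subgroup is the direct sum of a subspace and a lattice. So this closure contains an affine subspace $E$ with which it agrees near $\lim\varphi(x_\ell)$. Set
\[
Q\coloneqq\{(y,w)\in E\colon w_j\geq e_j,\ j\in J\}\,,\qquad Q^\circ\coloneqq\{(y,w)\in E\colon w_j>e_j,\ j\in J\}\,.
\]
For large $\ell$ we have $\varphi(x_\ell)\in Q^\circ$. In particular, $Q^\circ$ is dense in $Q$.

Every point of $Q^\circ$ is a limit of points $\varphi(x)$ with $x\in\Gamma$ and $d_j\cdot x>e_j$ for all $j\in J$. For such an $x$, use (K) to pick $g\in\Z^n\cap L_I$ close to $tr$, with $t$ large. Then $x+g\in X$, and $\varphi(x+g)$ is as close to $\varphi(x)$ as we wish. Hence $Q$ lies in the closure of $\varphi(X)$. Its projection on the $y$-coordinates is the desired polyhedron.
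\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The implication (a)$\Rightarrow$(b) is the theorem of Dey, Meunier, and Mor\'an, and (b)$\Rightarrow$(c) is trivial. Assume (c). By Lemma~\ref{lem:cone}, it suffices to prove that $\cconv(X)$ has the weak lifting property at each of its points $x_0$.

Let $a\cdot(x-x_0)\geq0$ on $X$, and suppose that $x_0$ minimizes $c$ on the corresponding face of $\cconv(X)$. Set
\[
Y\coloneqq\{(a\cdot(x-x_0),\,c\cdot(x-x_0))\colon x\in X\}\subseteq\R_+\times\R\,.
\]
Condition (c), applied to the row $-a\cdot x\geq-a\cdot x_0$, gives for each $\varepsilon>0$ a number $t_\varepsilon\geq0$ with
\begin{equation}\label{eq:eps}
\eta+t_\varepsilon s\geq-\varepsilon\quad\text{for all }(s,\eta)\in\overline Y\,.
\end{equation}
Suppose that lifting fails. Then for each integer $\ell\geq1$ there is $(s_\ell,\eta_\ell)\in Y$ with $\eta_\ell+\ell s_\ell<0$. By~\eqref{eq:eps}, $(\ell-t_1)s_\ell<1$, so $s_\ell\to0$. Since $\eta_\ell<0$, \eqref{eq:eps} then gives $\eta_\ell\to0$. Moreover, $(s_\ell,\eta_\ell)/|\eta_\ell|\to(0,-1)$.

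By Lemma~\ref{lem:limit}, some polyhedron $Q\subseteq\overline Y$ contains $(s_\ell,\eta_\ell)$ for infinitely many $\ell$, and hence contains $0$. The cone $\cone(Q)$ is closed, so it contains $(0,-1)$. Thus $(0,-\delta)\in\overline Y$ for some $\delta>0$. This contradicts~\eqref{eq:eps} for $\varepsilon<\delta$.
\end{proof}

\subsection{Local polyhedrality in Example~\ref{ex:seven}}\label{sec:example}
We keep the notation of the example. Set $K\coloneqq\cconv(M)$, and $F_j\coloneqq K\cap\{f_j=0\}$ for $j\in\{0,1\}$.

\begin{lemma}\label{lem:example}
Let $j\in\{0,1\}$. If $h=\sum_{i\neq j}\mu_if_i$ attains its minimum on $F_j$, then the $\mu_i$ are all positive or all zero.
\end{lemma}

\begin{proof}
Use $\xi$ as coordinates on the hyperplane $f_j=0$. There, $f_{1-j}=\sigma w_1$ with $\sigma=(-1)^j$, and we call its coefficient $\mu_1$ in both cases. The points of $M$ on this hyperplane are the integer points of
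\[
O\coloneqq\{\xi\colon\sigma w_1>0,\ f_2>0,\ \dots,\ f_5>0\}\,.
\]
By (E), $h$ attains its minimum at some $\xi_0\in O\cap\Z^5$. Let $h'$ be the linear part of $h$. Let $r_1,\dots,r_5$ be the basis dual to the linear parts of $\sigma w_1,f_2,\dots,f_5$, so that $h'(r_i)=\mu_i$.

If $\mu_i\leq0$, then $h'$ vanishes on $U(r_i)$. Otherwise, take a short vector $u\in U(r_i)$ with $h'(u)<0$. By (K), there is an integer vector $g$ so close to some $tr_i+u$, with $t>0$, that $\xi_0+g\in O$ and $h'(g)<0$. This is a contradiction. In particular, no $\mu_i$ is negative.

We have $r_5=(\sqrt2,\sqrt3,1,0,0)$ and $U(r_5)=\R^3\times\{0\}$. For $i\leq4$, we have $r_i=r'_i+\tau\kappa_ir_5$, where $r'_i$ has algebraic coordinates and $(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=(\sigma,1,\frac12,\frac12)$. As $\tau$ is transcendental, an integer vector orthogonal to $r_i$ is orthogonal to $r_5$. So every $U(r_i)$ contains $\R^3\times\{0\}$. The last two coordinates of $r_3$ are $-\frac12(1,\sqrt2)$, and thus $U(r_3)=\R^5$.

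Suppose that some $\mu_i$ is zero. Then $h'$ vanishes on $\R^3\times\{0\}$. This gives $\mu_5=0$, and the coefficient of $y_2$ then gives $\mu_3+\mu_4=0$. Hence $\mu_3=0$, and $h'$ vanishes on $U(r_3)=\R^5$.
\end{proof}

\begin{proposition}
In Example~\ref{ex:seven}, the set $\cconv(X)$ is locally polyhedral.
\end{proposition}

\begin{proof}
We first show that every proper exposed face of $K$ is compact or is one of $F_0,F_1$. Let $a=\sum_{i=0}^5\mu_if_i$ be non-zero and attain its minimum on $K$. By (E), it does so at an extreme point $p\in M$. We have $f_j(p)=0$ for some $j\in\{0,1\}$, since otherwise $s$ could be moved in both directions within $M$. All other $f_i$ are positive at $p$. By Lemma~\ref{lem:example}, the $\mu_i$ with $i\neq j$ are all zero or all positive. If they are zero, then $a$ is a positive multiple of $f_j$, and the face is $F_j$.

If they are positive, we claim that $\mu_j>0$, so that the face is compact. Suppose that $\mu_j\leq0$. Let $r$ be a direction that increases $f_j$ and keeps the other $f_i$ constant. By (K), there are points of $\R\times\Z^5$ arbitrarily close to $p+tr$, with $t$ arbitrarily large. Lowering the coordinate $s$ of such a point by $f_{1-j}(p)/2$ gives a point of $M$ at which $a$ is less than $a(p)$. This is a contradiction.

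We now check condition (c) of Theorem~\ref{thm:converse}. Consider a program with one row for which~\eqref{eq:closed} has an optimal solution. By (S), we may assume that the feasible set is a proper exposed face of $\cconv(X)=\psi^{-1}(K)$. The row and the objective then factor through $\psi$, so we may work over $K$. By the above and Lemma~\ref{lem:example}, one of two cases occurs. In the first, the set of optimal solutions in $K$ is non-empty and compact, which excludes a duality gap~\cite[Theorem~30.4]{Roc}. In the second, the row is $f_j\leq0$ up to scaling, and the objective is a constant plus a multiple of $f_j$. Then $\G(\lambda)=\bar v^\star$ for all large $\lambda$.
\end{proof}

\section{Concluding remarks}

We have determined the sets of integer points for which Geoffrion's theorem holds. We end with the limits of these results and two open questions.

Our proofs use the integrality of all variables, and Corollary~\ref{cor:main} is false if a single continuous variable is allowed.

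\begin{example}
Let $X\coloneqq\{(s,y_1,y_2,z)\in\R_+\times\Z^2\times\{0,1\}\colon|\sqrt2y_1-y_2-\frac12|\leq s+z\}$, and minimize $z$ subject to the relaxed row $s\leq0$. The feasible solution $(0,0,0,1)$ satisfies both irrational constraints strictly. Every point of $X$ with $s=0$ has $z=1$, so $v^\star=1$. But $X$ has points with $z=0$ and $s$ arbitrarily small, so $v^L=0$. \exampleqed
\end{example}

The first open question is what replaces Theorem~\ref{thm:char} for mixed-integer sets.

Theorem~\ref{thm:converse} does not extend from polyhedra to all convex sets. Let $S\subseteq\R^3$ be a closed circular cylinder with axis $\R(1,\sqrt2,\sqrt3)$, and let $X=S\cap\Z^3$. By (K), $\cconv(X)=S$, which is not locally polyhedral. However, $\{(b-Ax,c\cdot x)\colon x\in S\}+\R^{m+1}_+$ is closed, being the sum of a compact set and a polyhedral cone. So $v^L=\bar v^\star$ whenever~\eqref{eq:closed} is feasible.

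The second open question concerns attainment. The polyhedron of Example~\ref{ex:seven} contains a line. Suppose that $P$ contains no line and that $\cconv(P\cap\Z^n)$ is locally polyhedral. Does $v^L=\bar v^\star$ hold for every feasible program? Theorem~\ref{thm:poly} gives a positive answer when $\conv(P\cap\Z^n)$ is closed. We do not know the answer otherwise.

\end{document}
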